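\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\defn}[1]{{\textup{\textbf{#1}}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\rk}{\operatorname{rk}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\begin{center}
{\Large Verifying Sensor Placements on Two-Way Networks for All Turning Ratios:\\[3pt]
A Randomized Algorithm Exponential Only in the Slack}

\vspace{0.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} In~\cite{MM}, Morrison and Martonosi show that traffic sensors can determine the flow on a two-way road network only if disjoint paths join the unmonitored sources and sinks to the neighbors of the sensors. They also show that this suffices when the unmonitored components are trees. On other networks the answer can depend on the turning ratios. We give a randomized algorithm that decides, on any connected two-way network, whether the flow is determined for all positive turning ratios, and finds every road on which it is not. On $n$ intersections it takes time $2^d n^{O(1)}$. Here the slack $d$ is the largest number of sensor neighbors, in one unmonitored component, left unused by a maximum family of disjoint paths. The numbers of sensors, sources, sinks and cycles are unrestricted. With no bound on $d$ the problem is coNP-complete. The proof rests on a general algorithm for finding a base of a binary matroid whose attached linear equations are consistent.

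\section{Introduction}

A city can afford to count traffic at only a few of its intersections. The flow elsewhere has to be inferred from conservation of flow and from the turning ratios, which describe how the traffic leaving an intersection divides among its roads. The Sensor Location Problem (SLP) of Bianco, Confessore and Reverberi~\cite{BCR} asks for the fewest sensors that make this inference possible. Sensors stay in place for years, while turning ratios change by the hour. A planner therefore needs to know, from the map alone, whether a placement works whatever the ratios turn out to be.

The criterion proposed in~\cite{BCR} compares two counts: each unmonitored component should contain at least as many neighbors of sensors as centroids (sources and sinks of traffic). Morrison and Martonosi~\cite{MM} showed that this is not sufficient. They replaced it by a stronger necessary condition on disjoint paths, proved that condition sufficient for trees, and showed that it can fail to be sufficient when there are cycles. In related network models, disjoint paths govern what happens for almost all weights~\cite{HGB}, and there is a criterion for all nonzero weights~\cite{WTC}. Neither answers the question for all positive weights.

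We solve this verification problem on all connected two-way networks, with a randomized algorithm whose running time is $2^d n^{O(1)}$ (Theorem~\ref{thm:main}). When the disjoint paths exist, $d$ is the largest gap between the two counts of~\cite{BCR}. Thus those counts, which do not decide whether a placement works, do control the cost of finding out. The time is polynomial whenever $d=O(\log n)$.

Two extreme cases show what such an algorithm must overcome. When every unobserved intersection is a centroid, the problem amounts to recognizing sign patterns that force full column rank~\cite{KLM}. The case $d=0$ is then equivalent to P\'olya's permanent problem, which was settled by the structure theorem of Robertson, Seymour and Thomas~\cite{RST} and McCuaig~\cite{McC}. When there are only two centroids, the problem includes finding two disjoint connected subgraphs on prescribed terminals, which is fixed-parameter tractable by the theory of graph minors~\cite{RS}. A general network combines both difficulties. Our proof uses neither theory. Its main step is a theorem on binary matroids (Theorem~\ref{thm:base}), which also applies to spanning Eulerian subgraphs.

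The closest earlier work in method consists of the characteristic-two algorithms for shortest two disjoint paths~\cite{BH} and shortest even cycles~\cite{BHK,CCLMW}, which build on Valiant's computation of permanents modulo powers of two~\cite{Val}. Canceling disconnected structures by counting two-colorings modulo two is the Cut\&Count idea of~\cite{CutCount}. Our parameter is an analogue of the maximum deficiency of a CNF formula, for which satisfiability was shown to be tractable in~\cite{FKS,Sze}.

Section~\ref{sec:defs} fixes the model and states the main theorem. Section~\ref{sec:signs} replaces turning ratios by signs, and Section~\ref{sec:bases} translates signs into linear algebra over $\F_2$. Section~\ref{sec:alg} solves the resulting algebraic problem, and Section~\ref{sec:networks} completes the proof. Applications are in Section~\ref{sec:apps}, and Section~\ref{sec:conc} lists what remains open.

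\section{Definitions}\label{sec:defs}

The road network is a connected directed graph $G=(V,A)$ with $n\ge2$ vertices and no loops. It is \defn{two-way}: $uv\in A$ implies $vu\in A$. We write $N[v]$ for $v$ together with its neighbors, and $N[R]$ for the union of $N[r]$ over $r\in R$. We are given a set $B$ of \defn{centroids} and a nonempty set $M$ of \defn{monitored vertices}. The set $A(M)=N[M]\setminus M$ consists of the \defn{adjacent vertices}, and $U=V\setminus N[M]$ of the \defn{unobserved vertices}.

\defn{Turning ratios} are numbers $c_{vu}>0$, one for each arc, with $\sum_u c_{vu}=1$ at every vertex $v$. If $x_v$ is the total flow leaving $v$, then the flow on $vu$ is $f_{vu}=c_{vu}x_v$. This is the proportionality expressed by the turning factors of~\cite{MM}. A centroid may create or absorb an unknown amount of traffic. Every other vertex $r$ obeys the conservation law
\begin{equation}\label{eqn:cons}
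x_r=\sum_{ur\in A}c_{ur}x_u .
\end{equation}

A sensor reports the flow on all arcs at its vertex. Given the ratios, the sensors therefore reveal exactly the values $x_v$ with $v\notin U$. Call $x\in\R^V$ a \defn{hidden vector} for $c$ if it vanishes outside $U$ and satisfies (\ref{eqn:cons}) at every $r\notin B$. Two flows give the same readings exactly when their difference is hidden. Insisting on positive flows changes nothing, since we may add to both a large multiple of the stationary distribution of $c$.

\begin{definition}
The \defn{ambiguous set} $U^*$ consists of the vertices $v$ such that, for some turning ratios, some hidden vector has $x_v\neq0$. The placement $M$ is \defn{robust} if $U^*=\varnothing$.
\end{definition}

So the flow on an arc $vu$ is determined for all turning ratios if and only if $v\notin U^*$.

Following~\cite{BCR,MM}, delete $M$ and all arcs with both ends in $A(M)$. The components $G'_i$ of what remains are the \defn{unmonitored components}. Let $A_i(M)$, $B_i$ and $U_i$ be the parts of $A(M)$, $B$ and $U$ in $G'_i$. A \defn{$B$-path} runs from a centroid to a vertex of $A(M)$, and may be a single vertex. Let $\lambda_i$ be the maximum number of vertex-disjoint $B$-paths in $G'_i$. The necessary condition of~\cite{MM}, which we call the \defn{$B$-path condition}, is that $\lambda_i=|B_i|$ for all $i$.

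\begin{definition}
The \defn{slack} of $M$ is $d=\max_i\,(|A_i(M)|-\lambda_i)$, or $0$ if $M=V$.
\end{definition}

Under the $B$-path condition, $d=\max_i(|A_i(M)|-|B_i|)$. We can now state our main result.

\begin{theorem}\label{thm:main}
Let $G$ be a connected two-way directed graph on $n$ vertices, with centroid set $B$ and a nonempty monitored set $M$ of slack $d$. There is a randomized algorithm that runs in time $2^d n^{O(1)}$ and polynomial space and outputs rational turning ratios together with a hidden vector for them. With probability at least $1-2^{-n}$, the support of this vector is exactly $U^*$. In particular, the algorithm decides whether $M$ is robust, and the answer ``not robust'' is always correct.
\end{theorem}

We use two standard tools. The first is matroid intersection~\cite{Edm}. Given matroids on a set $E$ with rank functions $r_1$ and $r_2$, one can find in polynomial time a largest common independent set $F$ and a set $E_0\subseteq E$ with $|F|=r_1(E_0)+r_2(E\setminus E_0)$. The second is the Schwartz--Zippel lemma~\cite{Sch}. A nonzero polynomial of degree $m$ over a finite field $K$ vanishes at a uniformly random point with probability at most $m/|K|$.

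\section{A sign condition and examples}\label{sec:signs}

We first remove the turning ratios from the problem. For $X\subseteq U$, let
\[R(X)=\{r\in V\setminus B: N[r]\cap X\neq\varnothing\}.\]
These are the vertices whose conservation laws involve $X$. We will need to consider any subset of these laws.

\begin{definition}
Let $X\subseteq U$ and $R\subseteq R(X)$. An \defn{$R$-signing of $X$} is a map $\sigma:V\to\{+,-,0\}$ that vanishes outside $X$ and has the following two properties.
\begin{enumerate}
\item[\textup{(S1)}] Every vertex $v$ with $\sigma(v)\ne0$ is joined to a vertex outside $R$ by a path, possibly a single vertex, all of whose vertices have sign $\sigma(v)$.
\item[\textup{(S2)}] Every $r\in R$ with $\sigma(r)=0$ has a positive neighbor if and only if it has a negative neighbor.
\end{enumerate}
The signing is \defn{full} if it is nonzero on all of $X$. We call $R$ \defn{colorable} (over $X$) if $X$ has a full $R$-signing.
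\end{definition}

The empty set is colorable, and subsets of colorable sets are colorable. The next lemma combines the discrete maximum principle with the usual sign criterion of qualitative matrix theory~\cite{KLM}.

\begin{lemma}\label{lem:sign}
Let $X\subseteq U$ and $R\subseteq R(X)$. A map $\sigma$ is an $R$-signing of $X$ if and only if it is the sign pattern of a vector $x$ that vanishes outside $X$ and, for some turning ratios $c$, satisfies \textup{(\ref{eqn:cons})} at every $r\in R$. Given $\sigma$, rational $c$ and $x$ can be found in polynomial time.
\end{lemma}

\begin{proof}
Suppose $c$ and $x$ are given. Property (S2) is immediate from (\ref{eqn:cons}). For (S1), let $D$ be a component of the subgraph induced by the positive vertices, and suppose $D\subseteq R$. Summing (\ref{eqn:cons}) over $D$ shows that the flow leaving $D$ equals the flow entering it. The former is positive, because $G$ is connected and $D\ne V$. The latter is at most zero, because no neighbor of $D$ outside $D$ is positive. This is a contradiction. The negative vertices are treated alike.

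Conversely, let $\sigma$ be an $R$-signing. Form a directed multigraph $H$ from $G$ by keeping each arc with a positive tail, reversing each arc with a negative tail, and deleting the other arcs. Then identify all vertices outside $R$ into one node $o$. By (S1), and since $G$ is two-way, every vertex with a nonzero sign lies in the strong component of $o$. By (S2), a zero vertex of $R$ that meets an arc of $H$ has an arc from a positive vertex and an arc to a negative one, so it lies in that component too.

Hence every arc of $H$ is on a directed cycle. Adding up one such cycle for each arc gives a positive integer circulation $g$. Put $f_{vu}=\sigma(v)g_{vu}$ on the arcs that were kept or reversed, and $f_{vu}=0$ on the others. Then $f$ is conserved at every vertex of $R$, and $x_v=\sum_u f_{vu}$ has sign $\sigma(v)$. Take $c_{vu}=f_{vu}/x_v$ where $x_v\neq0$, and equal ratios elsewhere.
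\end{proof}

In particular, $U^*$ is the union of the supports of the $R(U)$-signings of $U$.

For example, consider a \defn{$k$-ring}, where $k\ge2$. This is a cycle $a_1b_1a_2b_2\cdots a_kb_k$ with centroids $b_1,\dots,b_k$, together with one monitored vertex joined to $a_1,\dots,a_k$. The $B$-path condition holds and the slack is zero. Property (S2) at $a_j$ says that $\sigma(b_j)=-\sigma(b_{j-1})$, with indices modulo $k$. So the placement is robust exactly when $k$ is odd.

Lemma~\ref{lem:sign} does not by itself give an efficient test, and some restriction on the input is needed. The following reduction resembles the one used in~\cite{HPW} for disjoint connected subgraphs.

\begin{theorem}\label{thm:hard}
Deciding robustness is coNP-complete, even with one sensor and two centroids and with the $B$-path condition satisfied. A CNF formula with $p$ variables and $q\ge1$ clauses reduces to such an instance of slack $p+q-1$.
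\end{theorem}

\begin{proof}
A nonzero signing certifies that $M$ is not robust, so the problem is in coNP. Given a formula, take centroids $b_1,b_2$, and one vertex for each of the $2p$ literals, joined to both centroids. Add a vertex $a_0$ joined to $b_1$ and $b_2$. For each variable add a vertex joined to its two literals. For each clause add a vertex joined to its literals and to $b_2$. Join one monitored vertex to these $p+q+1$ added vertices. There are two disjoint $B$-paths, so the slack is $p+q-1$.

In a nonzero $R(U)$-signing some centroid is nonzero, by (S1). By (S2) at $a_0$, we may assume that $b_1$ is positive and $b_2$ negative. Then (S2) forces a positive literal in each clause and forbids two complementary positive literals. So the formula is satisfiable. Conversely, a satisfying assignment gives a signing in which $b_1$ and the true literals are positive, while $b_2$ and the false literals are negative.
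\end{proof}

\section{SLP and Consistent Bases}\label{sec:bases}

A full signing uses only two signs on $X$, so we can regard it as a vector over $\F_2$. In this section we reduce the search for full signings to the following problem. Zeros will return in Section~\ref{sec:networks}.

\begin{definition}
A \defn{labeled matrix} is a matrix $\mathbf Q$ over $\F_2$ with $m$ rows, rank $m$ and column set $E$, in which each column $e$ carries an equation $\ell_e(z)=1$. Here $\ell_e$ is an affine form over $\F_2$ in variables $z_1,\dots,z_p$. A \defn{base} is a set of $m$ linearly independent columns. A set $F\subseteq E$ is \defn{consistent} if its equations have a common solution. We write $\rk(F)$ for the rank of the linear parts of the forms $\ell_e$ with $e\in F$. The \defn{deficiency} is $\delta=m-\rho$, where $\rho$ is the largest value of $\rk(F)$ over all bases $F$.
\end{definition}

Equivalently, $\rho$ is the largest size of a set whose columns are independent and whose linear parts are also independent. So matroid intersection computes $\delta$.

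Define the \defn{excess} of $X\subseteq U$ to be
\[\ex(X)=\max_{R\subseteq R(X)}\bigl(|R|-|X\cap N[R]|\bigr).\]
It measures by how much a set of conservation laws can outnumber its unknowns.

\begin{theorem}\label{thm:reduce}
Let $X\subseteq U$ and $R\subseteq R(X)$. In polynomial time we can either conclude that $R$ is not colorable, or construct at most $n$ labeled matrices, each of deficiency at most $\ex(X)+1$, such that $R$ is colorable if and only if each has a consistent base. Such bases yield a full $R$-signing in polynomial time.
\end{theorem}

We begin with the matrix attached to a single set $R$. Encode the two signs on $X$ by $z\in\F_2^X$. Each $r\in R$ owns a list of \defn{options}. An option consists of a pair of vertices of $X$, an equation, and a column with rows indexed by $R$.
\begin{itemize}
\item If $r\in X$, there is an option for each neighbor $u\in X$ of $r$. Its pair is $\{r,u\}$ and its equation is $z_r=z_u$. Its column has a $1$ in row $r$, a $1$ in row $u$ if $u\in R$, and zeros elsewhere. We say that this option \defn{points} from $r$ to $u$.
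\item If $r\notin X$, there is an option for each pair $\{u,w\}$ of distinct neighbors of $r$ in $X$. Its equation is $z_u+z_w=1$. Its column has a single $1$, in row $r$.
\end{itemize}
In both cases the pairs owned by $r$ form a connected graph on the nonempty set $X\cap N[r]$. Let $\mathbf Q_R$ be the matrix of all these columns. A \defn{rainbow forest} is a set of options with distinct owners whose pairs are distinct and form a forest.

\begin{lemma}\label{lem:options}
\textup{(a)} The columns of a rainbow forest are linearly independent.

\textup{(b)} The set $R$ is colorable if and only if $\mathbf Q_R$ has rank $|R|$ and has a consistent base. In that case every solution of a consistent base is a full $R$-signing.
\end{lemma}

\begin{proof}
Take options with distinct owners whose pointers form no directed cycle. Restricted to the rows of their owners, and suitably ordered, their columns form a triangular matrix with unit diagonal. So they are independent. This proves (a).

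Suppose $\sigma$ is a full $R$-signing. Let each $r\in R\cap X$ point to the next vertex on a shortest path of the kind in (S1). Let each $r\in R\setminus X$ choose two neighbors of opposite signs, which exist by (S2). These $|R|$ options are consistent, and they are independent by the previous paragraph.

Conversely, let $F$ be a set of $|R|$ independent columns whose equations are solved by $z$. The rows of $\mathbf Q_R$, restricted to $F$, are independent. In particular the row of each $r\in R\setminus X$ is nonzero, so $F$ contains an option of $r$. This gives (S2). If (S1) fails, then some component $D$ of the vertices of one sign lies inside $R$. A column of $F$ with a $1$ in a row of $D$ comes from two adjacent vertices of equal sign. Both lie in $D$, so the column has exactly two $1$'s in these rows. The rows of $D$ then sum to zero on $F$, a contradiction.
\end{proof}

The matrix $\mathbf Q_R$ may have large deficiency even when the excess is zero. For instance, each of many disjoint rings contributes one. We therefore split $R$ first.

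\begin{proof}[Proof of Theorem~\ref{thm:reduce}]
Rainbow forests are the common independent sets of two matroids on the options: the graphic matroid of the pairs, with rank function $r_1$, and the partition matroid of the owners. Let $F$ and $E_0$ be given by matroid intersection. Let $R_0$ be the set of vertices of $R$ that own no option outside $E_0$. Write $E(R_0)$ for their options, and put $F_0=F\cap E(R_0)$. Then
\[|F|\le |F_0|+|R\setminus R_0|\le r_1(E(R_0))+|R\setminus R_0|\le r_1(E_0)+|R\setminus R_0|=|F|.\]
So $F$ contains an option of every vertex of $R\setminus R_0$, and $F_0$ is a maximal forest in $E(R_0)$.

Let $Y_1,\dots,Y_s$ be the vertex sets of the components of the graph on $X$ formed by the pairs in $E(R_0)$. For $r\in R_0$, the set $X\cap N[r]$ lies in a single $Y_j$. This partitions $R_0$ into sets $R_1,\dots,R_s$. If some $\mathbf Q_{R_j}$ has rank less than $|R_j|$, then $R_j$ is not colorable, and neither is $R$. Otherwise we output the matrices $\mathbf Q_{R_j}$ with $R_j\neq\varnothing$.

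The part of $F_0$ on $Y_j$ is a rainbow forest of $|Y_j|-1$ options of $R_j$. Their linear parts are independent, and by Lemma~\ref{lem:options}(a) they extend to a base of $\mathbf Q_{R_j}$. Since $X\cap N[R_j]\subseteq Y_j$, the deficiency of this matrix is at most
\[|R_j|-|Y_j|+1\le\ex(X)+1.\]

If $R$ is colorable, then so is every $R_j$. Conversely, suppose that consistent bases give us a full $R_j$-signing $\tau_j$ for each $j$. For empty $R_j$, choose the signs arbitrarily. Give $Y_j$ the signs $\tau_j$ or $-\tau_j$. The pairs of $F\setminus F_0$ form a forest after each $Y_j$ is contracted. So these choices can be made, one $Y_j$ at a time, to satisfy all equations of $F\setminus F_0$. Then (S2) holds on all of $R$.

To check (S1), let each $r\in R_j\cap X$ point to the next vertex on a shortest path of the kind in (S1) for $\tau_j$. That vertex is in $Y_j$. Let each $r\in (R\setminus R_0)\cap X$ point along its option in $F$. All pointers join vertices of equal sign. A directed cycle of pointers cannot use a pair of $F\setminus F_0$, since each such pair is a bridge of the contracted forest and carries at most one pointer. Nor can it stay within one $R_j$, where the path lengths decrease. Following pointers from any vertex of $X$ therefore leads out of $R$, as required.
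\end{proof}

\section{An algorithm for consistent bases}\label{sec:alg}

This section does not refer to road networks.

\begin{theorem}\label{thm:base}
Given a labeled matrix of deficiency $\delta$, with column set $E$ and $p$ variables, a randomized algorithm finds a consistent base with probability at least $1/2$ if one exists. It never returns an incorrect base. It uses time $2^\delta(|E|+p)^{O(1)}$ and polynomial space.
\end{theorem}

When every column is a unit vector and every equation has one variable, this problem is CNF satisfiability and $\delta$ is the maximum deficiency. For that case Szeider~\cite{Sze} gave a deterministic algorithm with the same dependence on $\delta$.

The proof needs two lemmas. The first lets us look only for bases of the largest possible rank. It is a matroid version of a matching argument in~\cite{FKS}.

\begin{lemma}\label{lem:exchange}
If there is a consistent base, then there is a consistent base $F$ with $\rk(F)=\rho$.
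\end{lemma}

\begin{proof}
Fix any base $F^*$ with $\rk(F^*)=\rho$. Choose a consistent base $F$ with $\rk(F)$ maximum and, subject to this, with $|F\cap F^*|$ maximum. Suppose $\rk(F)<\rho$. Then some $e\in F^*$ has a linear part outside the span of those of $F$. So $F\cup\{e\}$ is consistent, and $\rk(F\cup\{e\})=\rk(F)+1$. The unique minimal dependent set of columns in $F\cup\{e\}$ is not contained in $F^*$, so it contains some $e'\in F\setminus F^*$. Replacing $e'$ by $e$ gives a consistent base whose rank is at least $\rk(F)$ and which shares more columns with $F^*$. This contradicts the choice of $F$.
\end{proof}

The second lemma is the computational step.

\begin{lemma}\label{lem:cube}
Let $K$ be a field of characteristic two with more than $2h$ elements. Let $L_1,\dots,L_{h+\delta}$ be affine forms over $K$ in $h$ variables. Then
\begin{equation}\label{eqn:cube}
\sum_{z\in\{0,1\}^h}\ \prod_{j=1}^{h+\delta}L_j(z)
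\end{equation}
can be computed with $2^\delta(h+\delta+1)^{O(1)}$ field operations, storing polynomially many field elements.
\end{lemma}

\begin{proof}
We use two facts that hold over every commutative ring of characteristic two. First, for exactly $h$ affine forms,
\begin{equation}\label{eqn:det}
\sum_{z\in\{0,1\}^h}\ \prod_{j=1}^{h}L_j(z)=\det(L_1,\dots,L_h),
\end{equation}
where the determinant is that of the linear parts. Indeed, a monomial that omits a variable sums to zero. Only $z_1\cdots z_h$ remains, and its coefficient is the permanent, which equals the determinant.

Second, the square of an affine form is again affine on the cube. If $L=\alpha_0+\sum_i\alpha_iz_i$, put $L^{\#}=\alpha_0^2+\sum_i\alpha_i^2z_i$. Then
\begin{equation}\label{eqn:frob}
L(z)^2=L^{\#}(z)\qquad\text{for all } z\in\{0,1\}^h .
\end{equation}
We use (\ref{eqn:frob}) to absorb the $\delta$ surplus factors into the first $h$, and then apply (\ref{eqn:det}).

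Assume for now that $\det(L_1,\dots,L_h)\neq0$. Work over the power series ring $\Lambda=K[[t_1,\dots,t_\delta]]$. Start with $\gamma_0=1$ and $L_j^{(0)}=L_j$ for $j\le h$. For $a=1,\dots,\delta$, write
\[L_{h+a}=\beta_0+\sum_{j=1}^h\beta_jL_j^{(a-1)}\]
with coefficients $\beta_j\in\Lambda$ that depend on $a$, and set
\begin{equation}\label{eqn:step}
\gamma_a=(1+t_a\beta_0)\gamma_{a-1},\qquad
L_j^{(a)}=L_j^{(a-1)}+t_a\beta_j\bigl(L_j^{(a-1)}\bigr)^{\#}.
\end{equation}
The $\beta_j$ exist and are unique. This is because $L_j^{(a-1)}$ reduces to $L_j$ when all the $t$'s are zero, so the determinant of these forms is a unit of $\Lambda$.

By (\ref{eqn:frob}), at each point of the cube step $a$ multiplies $\gamma_{a-1}\prod_jL_j^{(a-1)}(z)$ by
\[(1+t_a\beta_0)\prod_{j=1}^h\bigl(1+t_a\beta_jL_j^{(a-1)}(z)\bigr)\equiv1+t_aL_{h+a}(z)\pmod{t_a^2}.\]
Put $\Delta=\gamma_\delta\det(L_1^{(\delta)},\dots,L_h^{(\delta)})$. Summing over the cube and using (\ref{eqn:det}) gives
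\[\Delta\equiv\sum_{z\in\{0,1\}^h}\ \prod_{j=1}^hL_j(z)\prod_{a=1}^\delta\bigl(1+t_aL_{h+a}(z)\bigr)\pmod{t_1^2,\dots,t_\delta^2}.\]
So (\ref{eqn:cube}) is the coefficient of $t_1\cdots t_\delta$ in $\Delta$.

We extract this coefficient by inclusion--exclusion. For $I\subseteq\{1,\dots,\delta\}$, let $\Delta_I$ be the image of $\Delta$ in $K[t]/(t^{\delta+1})$ when $t_a$ is sent to $t$ for $a\in I$ and to $0$ otherwise. This substitution is a ring homomorphism, so we obtain $\Delta_I$ by carrying out (\ref{eqn:step}) directly in the small ring. That takes $\delta$ linear systems and one determinant. Each matrix involved has a unit determinant, so Gaussian elimination always finds a unit pivot. Now add the coefficients of $t^\delta$ in all $2^\delta$ elements $\Delta_I$. A monomial of degree $\delta$ in $\Delta$ with $b$ distinct variables is counted $2^{\delta-b}$ times. Only $t_1\cdots t_\delta$ survives.

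Finally, we drop the assumption on the determinant. Replace $L_j$ by $L_j+\theta z_j$ for $j\le h$. The determinant becomes a monic polynomial of degree $h$ in $\theta$, so it is nonzero for at least $h+1$ values of $\theta\in K$. The sum (\ref{eqn:cube}) becomes a polynomial of degree at most $h$ in $\theta$. Evaluate it at $h+1$ such values and interpolate to $\theta=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:base}]
We first arrange that $\rho=p$. Add $p-\rho$ new rows, zero on the old columns. For each new row add $2p$ copies of its unit column, carrying the equations $z_i=0$ and $z_i=1$ for $i=1,\dots,p$. A new base is an old base together with one such equation for each new row. A consistent base exists now if and only if one did before. Both $m$ and $\rho$ have grown by $p-\rho$, so $\delta$ is unchanged. Hence we may assume $\rho=p$ and $m=p+\delta$, and also that $E\ne\varnothing$.

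Let $q=|E|-m$, and let $\mathbf Q^*$ be a matrix whose $q$ rows form a basis of the kernel of $\mathbf Q$. By matroid duality, a set $F$ of $m$ columns is a base if and only if the columns of $\mathbf Q^*$ outside $F$ are independent. Let $\mu_e(y)$ be the linear form in $y_1,\dots,y_q$ given by column $e$ of $\mathbf Q^*$. With an indeterminate $w_e$ for each column, define over $\F_2$
\begin{equation}\label{eqn:psi}
\Psi(w)=\sum_{z\in\{0,1\}^p}\ \sum_{y\in\{0,1\}^q}\ \prod_{e\in E}\bigl(w_e\ell_e(z)+\mu_e(y)\bigr).
\end{equation}
The coefficient of $\prod_{e\in F}w_e$ is
\[\Bigl(\sum_z\prod_{e\in F}\ell_e(z)\Bigr)\Bigl(\sum_y\prod_{e\notin F}\mu_e(y)\Bigr).\]
Suppose $|F|=m$. By (\ref{eqn:det}), the second factor is $1$ exactly when $F$ is a base. The first factor is the parity of the number of solutions of the equations of $F$. It is $1$ exactly when $F$ is consistent and $\rk(F)=p$. So the homogeneous part $\Psi_m$ of degree $m$ has one monomial for each consistent base of rank $p$, and no others. By Lemma~\ref{lem:exchange},
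\[\Psi_m\neq0\quad\text{if and only if a consistent base exists.}\]

Take a field $K$ of characteristic two with $2|E|<|K|\le4|E|$. For a fixed $w\in K^E$, the product in (\ref{eqn:psi}) has $|E|$ affine factors in $p+q=|E|-\delta$ variables. So Lemma~\ref{lem:cube} evaluates $\Psi(w)$ within the stated bounds. The value $\Psi_m(w)$ is the coefficient of $\theta^m$ in $\Psi(\theta w)$, which we find by interpolation from $|E|+1$ values of $\theta$. If $\Psi_m\ne0$, a random $w$ gives a nonzero value with probability greater than $1/2$.

To find a base, go through the variables $w_e$ in turn, and set each permanently to zero if the polynomial remains nonzero. Repeat each test $O(\log(|E|+1))$ times, so that all tests are correct with probability at least $1/2$. In that event the variables left over form a single monomial of $\Psi_m$. We check by Gaussian elimination that it is a consistent base before returning it.
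\end{proof}

To illustrate the absorption step, return to the $k$-ring. Each $a_j$ has a single option, with form $L_j=z_{j-1}+z_j$, where $z_j$ is the sign of $b_j$. Reversing all signs if necessary, we may fix $z_0=z_k=0$. This leaves $k$ forms in $k-1$ variables. Here $\det(L_1,\dots,L_{k-1})=1$, $L_k=L_1+\dots+L_{k-1}$ and $L_j^{\#}=L_j$. One step of (\ref{eqn:step}) gives $\Delta=(1+t_1)^{k-1}$. The coefficient of $t_1$ is $k-1$, which is nonzero in characteristic two exactly when $k$ is even. This agrees with Section~\ref{sec:signs}.

\section{An algorithm for two-way networks}\label{sec:networks}

We can now search for full signings. But a placement can fail on only part of a component, and then no full signing exists. The next lemma shows that whenever the search fails, we can identify vertices at which every signing vanishes. Its counterpart for hypergraphs comes from the theory of autarkies (see~\cite{Kul}), and its inequality extends that of Seymour~\cite{Sey} for minimally non-two-colorable hypergraphs.

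\begin{lemma}\label{lem:critical}
Let $X\subseteq U$, and let $R\subseteq R(X)$ be minimal among the sets that are not colorable over $X$. Put $Y=X\cap N[R]$. Then every $R$-signing of $X$ vanishes on $Y$. Moreover, $0<|Y|\le|R|$ and $\ex(X\setminus Y)\le\ex(X)$.
\end{lemma}

\begin{proof}
Suppose that $\sigma$ is an $R$-signing whose support $P$ meets $N[r]$ for some $r\in R$. Thus $r\in N[P]$. By minimality there is a full $(R\setminus\{r\})$-signing $\tau$. Let $\omega$ agree with $\sigma$ on $P$ and with $\tau$ elsewhere. We show that $\omega$ is a full $R$-signing, which is a contradiction.

For (S2), take $a\in R\setminus X$. If $a$ has a neighbor in $P$, then it has neighbors of both signs under $\sigma$, and hence under $\omega$. Otherwise $a\neq r$ and $\omega$ agrees with $\tau$ on $N[a]$, so (S2) is inherited from $\tau$.

Property (S1) is inherited from $\sigma$ at vertices of $P$. For $v\in X\setminus P$, follow the path that (S1) provides for $\tau$. Stop at its first vertex $u$ that is outside $R$ or in $N[P]$. There is such a vertex, because the path ends outside $R$ or at $r$. No vertex up to and including $u$ lies in $P$, since $v\notin P$ and a later vertex of $P$ would be preceded by a vertex of $N[P]$. If $u\notin R$, we are done. Otherwise $u\in R$, $\sigma(u)=0$, and $u$ has a neighbor in $P$. By (S2) for $\sigma$, it has a neighbor in $P$ of sign $\tau(v)$. We continue from that neighbor along the path that (S1) provides for $\sigma$. This proves the first assertion.

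The set $R$ is nonempty, so $Y$ is nonempty. If $|Y|>|R|$, then for any turning ratios the $|R|$ equations (\ref{eqn:cons}) have a nonzero solution supported in $Y$. By Lemma~\ref{lem:sign} its sign pattern is an $R$-signing, contrary to the first assertion.

Finally, let $R'\subseteq R(X\setminus Y)$. Then $R'$ is disjoint from $R$, and
\[|R'|-|(X\setminus Y)\cap N[R']|=\bigl(|R'\cup R|-|X\cap N[R'\cup R]|\bigr)-\bigl(|R|-|Y|\bigr)\le\ex(X).\qedhere\]
\end{proof}

The $B$-paths of~\cite{MM} bound the excess at the start.

\begin{lemma}\label{lem:excess}
For every unmonitored component, $\ex(U_i)\le|A_i(M)|-\lambda_i$.
\end{lemma}

\begin{proof}
Take $\lambda_i$ disjoint $B$-paths in $G'_i$, each stopped at its first vertex in $A(M)$. Their other vertices lie in $U_i$. Every $r\in R(U_i)$ is a vertex of $G'_i$ and is not a centroid. If $r$ lies on one of the paths, assign to it its predecessor on that path. If $r\in U_i$ lies on none of them, assign $r$ to itself. This assignment is injective, and sends $r$ into $U_i\cap N[r]$. It omits only vertices of $A_i(M)$ that lie on none of the paths, and there are $|A_i(M)|-\lambda_i$ of these.
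\end{proof}

We now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For every vertex $r$, the set $U\cap N[r]$ lies within a single $U_i$. So a hidden vector remains hidden when its entries outside $U_i$ are set to zero, and we can treat the components separately. For component $i$, start with $X=U_i$ and repeat the following steps.
\begin{enumerate}
\item Test whether $R(X)$ is colorable over $X$, using Theorems~\ref{thm:reduce} and~\ref{thm:base}. If it is, keep a full signing and stop.
\item Otherwise start with $R=R(X)$. Go through its elements once, deleting each one whose removal leaves $R$ not colorable.
\item Replace $X$ by $X\setminus N[R]$.
\end{enumerate}

Suppose first that all tests give correct answers. We claim that throughout the procedure
\[U^*\cap U_i\subseteq X\qquad\text{and}\qquad\ex(X)\le d.\]
This holds initially by Lemma~\ref{lem:excess}. Subsets of colorable sets are colorable, so Step~2 ends with a minimal set $R$ that is not colorable. For each $v\in U^*\cap U_i$, there is a hidden vector that is supported in $U^*\cap U_i\subseteq X$ and is nonzero at $v$. Its sign pattern is an $R$-signing of $X$ by Lemma~\ref{lem:sign}. By Lemma~\ref{lem:critical}, Step~3 therefore keeps $v$. The same lemma shows that Step~3 removes at least one vertex and does not increase the excess. This proves the claim.

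Combine the final signings of all components. The paths in (S1) end at centroids, and every non-centroid with a nonzero neighbor belongs to the final set $R(X)$ of that neighbor's component. So the result is an $R(U)$-signing of $U$. Lemma~\ref{lem:sign} turns it into turning ratios and a hidden vector. The support of this vector contains $U^*$ by the claim, and is contained in $U^*$ by definition.

There are $O(n^2)$ colorability tests, and hence $O(n^3)$ labeled matrices. Each has polynomial size and deficiency at most $d+1$. Running the algorithm of Theorem~\ref{thm:base} $O(n)$ times on each makes all answers correct with probability at least $1-2^{-n}$, within the stated time and space. If a wrong answer ever leads to a matrix of deficiency above $d+1$, we stop and output the zero vector with arbitrary ratios. Every signing that is found is valid, so the output is always a hidden vector.
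\end{proof}

As an example, take a $3$-ring and a $2$-ring with the same monitored vertex, and use primes for the vertices of the second. Add a road between $b_1$ and $a'_1$. There is one unmonitored component, and its slack is zero. Step~1 fails, and Step~2 finds $R=\{a_1,a_2,a_3\}$. Step~3 removes $b_1,b_2,b_3$. The next round gives $b'_1$ and $b'_2$ opposite signs. Thus $U^*=\{b'_1,b'_2\}$, and only the flow leaving these two vertices can be left undetermined.

\section{Applications to sensor placement and related problems}\label{sec:apps}

A planner can first check the $B$-path condition by a maximum flow computation, which also gives the slack. Theorem~\ref{thm:main} then decides the cases that this condition leaves open. For instance, the first grid example of~\cite{MM} has a component on which their results are inconclusive, because it contains a cycle. It has three centroids with disjoint $B$-paths and five adjacent vertices, so its slack is two. Our time bound is smallest for economical placements, in which few readings are to spare.

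A failed test also shows where to act. The hidden vector found for $M$ is hidden from every placement that avoids $N[U^*]$. Hence, if $M$ is not robust, every robust placement has a sensor in $N[U^*]$, whereas $M$ has none. This constraint can be added to an integer program for the placement problem.

We next make precise the two extreme cases of the introduction. The algorithms below are randomized, with one-sided error, and use polynomial space. The first problem is coNP-complete in general~\cite{KLM}, and its square case is the one solved in~\cite{RST,McC}.

\begin{corollary}
For a sign pattern with $p$ rows and $q\le p$ columns, one can decide in time $2^{p-q}p^{O(1)}$ whether every real matrix with that pattern has rank $q$.
\end{corollary}

\begin{proof}
Some matrix with the pattern $P$ has smaller rank exactly when there is a nonzero $s\in\{+,-,0\}^q$ such that, in each row $i$, the products $P_{ij}s_j$ are all zero or include both signs. For each column $j$ take centroids $b_j^+$ and $b_j^-$ and a vertex joined to both. For each row $i$ take a vertex joined to $b_j^+$ where $P_{ij}=+$ and to $b_j^-$ where $P_{ij}=-$. Join one sensor to these $p+q$ non-centroids. The $R(U)$-signings correspond to the vectors $s$, through $s_j=\sigma(b_j^+)=-\sigma(b_j^-)$. If the columns cannot be matched to distinct rows through nonzero entries, the answer is no. Otherwise the $B$-path condition holds, and the slack is at most $(p+q)-2q=p-q$.
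\end{proof}

\begin{corollary}
Let $H$ be a connected undirected graph on $n$ vertices, and let $Z_1,Z_2$ be disjoint nonempty sets with $k$ vertices in total. One can decide in time $2^kn^{O(1)}$ whether $H$ has two vertex-disjoint connected subgraphs containing $Z_1$ and $Z_2$ respectively.
\end{corollary}

\begin{proof}
Choose one centroid in each $Z_j$, and a spanning tree of the complete bipartite graph between $Z_1$ and $Z_2$. For each of its $k-1$ edges add a vertex joined to both ends, and join one sensor to the added vertices. The slack is less than $k$. In a nonzero $R(U)$-signing, some centroid is nonzero. Then (S2) gives all of $Z_1$ one sign and all of $Z_2$ the other, and (S1) makes both sign classes connected. Conversely, two such subgraphs can be enlarged until they partition the vertices of $H$, and they then define a signing.
\end{proof}

Theorem~\ref{thm:base} also applies outside the sensor model. It is NP-complete to decide whether a graph has a spanning Eulerian subgraph, that is, a connected spanning subgraph with all degrees even~\cite{Pul}. Two edge-disjoint spanning trees guarantee one~\cite{Jae}, and graphs at most two edges short of having such trees are treated in~\cite{CHL}. We can handle any fixed shortfall.

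\begin{corollary}
Let $H$ be a connected graph on $n$ vertices, and let $k$ be the least number of edges, parallel edges allowed, whose addition gives $H$ two edge-disjoint spanning trees. One can decide in time $2^kn^{O(1)}$ whether $H$ has a spanning Eulerian subgraph.
\end{corollary}

\begin{proof}
Let $\mathbf Q$ be the incidence matrix of $H$ with one row deleted, so that the bases are the spanning trees. Let $z$ be coordinates on the binary cycle space, and let $\ell_e(z)=1$ say that the edge $e$ belongs to the even subgraph $z$. A consistent base is a spanning tree contained in an even subgraph. So one exists exactly when $H$ has a spanning Eulerian subgraph.

The forms $\ell_e$ with $e\in J$ are independent exactly when deleting $J$ leaves $H$ connected. Two edge-disjoint forests of $H$ can cover $2(n-1)-k$ edges. Extending the first to a spanning tree, with edges taken from the second where necessary, does not reduce this total. The second forest then shows that $\rho\ge n-1-k$. Hence $\delta\le k$.
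\end{proof}

\section{Conclusions}\label{sec:conc}

On any connected two-way network, the roads whose flow is determined for all positive turning ratios can be found by a randomized algorithm in time $2^dn^{O(1)}$, where $d$ is the slack left by the $B$-paths. Cycles in the unmonitored components are therefore no obstacle to verification as long as the slack is small. By Theorem~\ref{thm:hard}, a running time polynomial in both $d$ and $n$ would give a randomized polynomial algorithm for satisfiability.

We have not found a deterministic algorithm with a comparable running time. Our results also concern the verification of a given placement, and we do not give an efficient method for finding a smallest robust one. Networks with one-way streets, and turning ratios confined to given intervals, are not covered.

\end{document}
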